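# When Gaussian-Kernel MMD-Descent Misestimates the Variance in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the maximum mean discrepancy (MMD-descent) has served as the benchmark that avoids the variance collapse of Stein variational gradient descent. That conclusion was derived by assuming that the converged particles are nearly orthogonal and of nearly equal norm. We remove the assumption and determine how far the conclusion extends. We work with the Gaussian kernel, targets that are bounded scale mixtures of isotropic Gaussians, and the limit $d/n\to\gamma>1$, $d/\sigma^2\to\tau$, where $d$ is the dimension, $n$ the number of particles and $\sigma$ the bandwidth. In this limit stable configurations concentrate on at most two spheres, and we compute the exact variance of the global minimizers. For the unit Gaussian, the minimizers have the correct variance for all $\gamma>1$ if and only if $\tau\le1$. The critical bandwidth is thus precisely the median heuristic of the target. For any $\tau>1$ their variance grows linearly as $\gamma\to\infty$. When $2/\tau+1/\gamma<1$, every stable configuration overestimates the variance, and this boundary is sharp. For large $\gamma$, the adaptive median bandwidth also has fixed points with variance of order $\gamma$.

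## 1 Introduction

Deterministic particle methods approximate a target distribution by a few well-placed points. In high dimensions they can misjudge its spread. Ba et al. (2022) quantified this for Stein variational gradient descent (SVGD; Liu and Wang, 2016). When $d/n\to\gamma>1$ and the target is the unit Gaussian, they found that SVGD with the Gaussian kernel and the median bandwidth settles at variance $1/((e-1)\gamma)$.

Their explanation rests on a comparison with *MMD-descent*, which has the same repulsive force but integrates its driving force exactly under the target. For this algorithm they obtained variance $1$ at every $\gamma>1$, both with the median bandwidth (their Corollary 4) and with any fixed bandwidth $c\sqrt d$ (their Appendix C.1). These calculations assume that the limiting particles are nearly orthogonal and have nearly equal norms. The assumption was checked numerically, and its justification was left open.

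This suggests a stronger statement: with an exact driving force, a well-optimized set of particles has the right variance. We show that the statement holds in a sharply delimited region and fails by an unbounded factor outside it. The failure belongs to the objective itself, so a better optimizer cannot remove it.

**Our Contribution.** Unless stated otherwise, the kernel is Gaussian, $n<d$, and the target is a bounded scale mixture of centered isotropic Gaussians.

- In Section 3 we show that at a stable configuration the squared MMD is an explicit function of the particle norms, up to an error of $1/n^2$.
- In Section 4 we classify stable configurations in the proportional limit and identify the global minimizers. No assumption is made on the geometry of the particles.
- In Section 5 we derive the variance. We also construct high-variance fixed points for the adaptive median bandwidth, and show that MMD minimizers can *underestimate* the variance of a scale mixture by any factor.

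For the unit Gaussian and $\sigma^2=d/\tau$, the limiting variance behaves as follows when $\gamma$ is large.

| Bandwidth | Smallest over stable configurations | Global minimizers | Largest over stable configurations |
|---|---|---|---|
| $\sigma^2\ge d$ | $1$ | $1$ | $\Theta(\gamma)$ |
| $d/2\le\sigma^2<d$ | $1$ | $\Theta(\gamma)$ | $\Theta(\gamma)$ |
| $\sigma^2<d/2$ | $\Theta(\log\gamma)$ | $\Theta(\gamma)$ | $\Theta(\gamma)$ |

## 2 Background

### 2.1 Kernel and Target

Let $k(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. The target is
$$p=\int\mathcal N(0,sI_d)\,P(ds),$$
where $P$ is a fixed probability measure with mean $1$ and compact support in $(0,\infty)$. The covariance of $p$ is $I_d$, and $P=\delta_1$ gives the unit Gaussian.

For particles $X=(x_1,\dots,x_n)$, the squared MMD (Gretton et al., 2012) is
$$\mathrm{MMD}^2(X)=\frac1{n^2}\sum_{i,j}k(x_i,x_j)-\frac2n\sum_i\mathbb E_{y\sim p}k(x_i,y)+\mathbb E_{y,y'\sim p}k(y,y').$$
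We study the dimension-averaged variance $v(X)=\frac1{nd}\sum_i\|x_i-\bar x\|^2$, where $\bar x$ is the particle mean. Its correct value is $1$.

### 2.2 MMD-descent

MMD-descent with step size $\eta$ is the iteration
$$x_i\leftarrow x_i-\frac{\eta n}{2}\nabla_{x_i}\mathrm{MMD}^2(X).$$
The bandwidth is either fixed or reset at each step by the median heuristic $\sigma^2=\mathrm{Med}\{\|x_i-x_j\|^2\}/2$. On exact samples from the unit Gaussian, this rule gives $\sigma^2\sim d$.

**Definition 1.** A configuration is *stable* for a given $\sigma$ if the gradient of $\mathrm{MMD}^2$ vanishes there and its Hessian is positive semidefinite.

All local minimizers are stable.

## 3 Reducing the MMD to the Particle Norms

Introduce
$$u_i=x_i/\sigma,\qquad t_i=\|u_i\|^2,\qquad g_{ij}=u_i^\top u_j,\qquad w_i=e^{-t_i/2},$$
and put $W=\sum_iw_i$ and $S=\sum_iw_iu_i$. By rotation invariance, $\mathbb E_{y\sim p}k(x_i,y)=m(t_i)$ for a function $m$. Since $k(x_i,x_j)=w_iw_je^{g_{ij}}$, the quantity $n^2\mathrm{MMD}^2$ equals a constant plus
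$$E=W^2-2n\sum_im(t_i)+\sum_i\big[1-(1+t_i)e^{-t_i}\big]+R,\tag{1}$$
where
$$R=\|S\|^2+\sum_{i\ne j}w_iw_j\big(e^{g_{ij}}-1-g_{ij}\big)\ge0.$$
Only $R$ depends on the directions of the particles.

**Proposition 2.** *Let $n<d$. For any prescribed norms there is a configuration with $R\le1$. Every stable configuration minimizes the MMD among configurations with the same norms, and therefore has $R\le1$.*

**Remark.** Equation (1) indicates why the variance is fragile. In high dimensions $m(t)\approx m(0)e^{-t/2}$, so the terms of order $n^2$ constrain a single number, the average of $e^{-t_i/2}$. Many distributions of norms meet this constraint. The choice among them is made by terms of order $n$, and these can favor moving some particles inward and the others far outward.

## 4 MMD-descent in the Proportional Limit

### 4.1 Scaling and Notation

We make two assumptions.

- **(A1) Proportional limit.** $n,d\to\infty$ and $d/n\to\gamma\in(1,\infty)$.
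- **(A2) Bandwidth.** $d/\sigma^2\to\tau\in(0,\infty)$.

Statements about large $\gamma$ always refer to quantities obtained after this limit. Define
$$a=\int e^{-\tau s/2}P(ds),\qquad t_0=-2\log a,\qquad b=\frac1\gamma\int\tau s\,e^{-\tau s/2}P(ds),$$
and
$$q(t)=t\,(2e^{-t/2}+b),\qquad\text{so that}\qquad q'(t)=b+(2-t)e^{-t/2}.$$
For the unit Gaussian, $t_0=\tau$ and $b=\tau e^{-\tau/2}/\gamma$.

If $b\ge2e^{-2}$, then $q$ is strictly increasing. Otherwise $q'$ has two zeros $r_-\in(2,4)$ and $r_+>4$, and is negative exactly between them.

The *radial law* of a configuration is $\nu_n=\frac1n\sum_i\delta_{t_i}$.

### 4.2 Stable Configurations

**Definition 3.** A probability measure $\nu$ on $(0,\infty)$ is *admissible* if $\int e^{-t/2}d\nu=a$, the function $q$ is constant on its support, and $q'\ge0$ on its support. It is *strictly admissible* if moreover $q'>0$ there.

An admissible law is either $\delta_{t_0}$ or has exactly two atoms $z_-\le r_-$ and $z_+\ge r_+$.

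**Theorem 4.** *Assume (A1–2).*

1. *Along any sequence of stable configurations, $\max_it_i=O(1)$ and every weak limit point of $\nu_n$ is admissible. Along a subsequence with $\nu_n\to\nu$, we have $v\to\tau^{-1}\int t\,d\nu$.*
2. *Every strictly admissible law is the limit of the radial laws of a sequence of local minimizers.*

### 4.3 Global Minimizers

**Theorem 5.** *Assume (A1–2). If $b<2e^{-2}$, there is a unique pair $0<t_-<r_-$, $t_+>r_+$ such that*
$$q(t_-)=q(t_+),\qquad(e^{-t_-/2}+b)^2(t_--1)=(e^{-t_+/2}+b)^2(t_+-1).\tag{2}$$
*It satisfies $t_->1$, and $t_-\to1$ as $b\to0$.*

*Global minimizers of the MMD exist whenever $n<d$. Their radial laws converge to*
$$\nu^*=\begin{cases}\theta\delta_{t_-}+(1-\theta)\delta_{t_+}&\text{if }b<2e^{-2}\text{ and }t_-<t_0<t_+,\\ \delta_{t_0}&\text{otherwise,}\end{cases}$$
*where $\theta e^{-t_-/2}+(1-\theta)e^{-t_+/2}=a$. Their variance converges to $v^*=\tau^{-1}\int t\,d\nu^*$.*

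**Remark.** Take the unit Gaussian, $k(x,y)=\exp(-\|x-y\|^2/d)$ and $\gamma=20$. Then (2) gives $t_-\approx1.13$ and $t_+\approx36$. About 35% of the optimal particles lie on the outer sphere, and $v^*\approx6.7$.

## 5 Consequences for Variance Estimation

### 5.1 Learning the Unit Gaussian

**Fixed bandwidth.** By Jensen's inequality, an admissible law for the unit Gaussian gives variance at least $1$, with equality only for $\delta_\tau$. Any splitting therefore inflates the variance.

**Corollary 6.** *Assume (A1–2) and $p=\mathcal N(0,I_d)$.*

1. *If $\tau\le1$, then $v^*=1$ for every $\gamma>1$.*
2. *If $\tau>1$, then as $\gamma\to\infty$,*
$$v^*\sim\frac{2\,(e^{(\tau-1)/2}-1)}{\tau^2}\,\gamma.$$
3. *For every fixed $\tau>0$ and large $\gamma$, there are local minimizers with limiting variance $\Omega(\gamma)$. All stable configurations have limiting variance $O(\gamma)$.*

Part 1 gives the value found by Ba et al. (2022), now for global minimizers and without their hypothesis. Part 2 shows that its range of bandwidths cannot be enlarged. Two-sphere configurations violate the equal-norm part of their hypothesis, so there is no conflict with their conditional statements.

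Gradient descent might still stop at a suboptimal configuration that has the right variance. A second threshold rules this out.

**Corollary 7.** *Assume (A1–2) and $p=\mathcal N(0,I_d)$. If $2/\tau+1/\gamma>1$, there are local minimizers with $v\to1$. If $2/\tau+1/\gamma<1$, let $v_{\min}$ be the minimum of $\tau^{-1}\int t\,d\nu$ over admissible laws. Then:*

1. *$v_{\min}>1$, and every sequence of stable configurations has $\liminf v\ge v_{\min}$. No larger constant has this property.*
2. *For fixed $\tau>2$, we have $v_{\min}\sim\frac2\tau(1-e^{-\tau/2})\log\gamma$ as $\gamma\to\infty$.*
3. *Fix $\kappa>0$. For all large $n$, every sufficiently small step size and Lebesgue-almost every initialization, the iterates $X^{(j)}$ of fixed-bandwidth MMD-descent satisfy $\limsup_{j\to\infty}v(X^{(j)})\ge v_{\min}-\kappa$.*

In the original parameters, the failure region is asymptotically $d>n+2\sigma^2$. Part 3 covers initialization by exact samples from the target.

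**Adaptive bandwidth.** The median ignores a minority of distant particles, and so it does not exclude splitting.

**Proposition 8.** *Assume (A1) and $p=\mathcal N(0,I_d)$, with $\gamma$ larger than an absolute constant. For all large $n$, MMD-descent with the median heuristic has a fixed point with $v\ge\gamma/4$. This fixed point is a local minimizer of the MMD when the bandwidth is frozen at its median value.*

We do not claim that typical initializations reach this fixed point.

### 5.2 Learning Scale Mixtures

The wide bandwidths that work for the unit Gaussian produce variance collapse on every other target in our class.

**Corollary 9.** *Assume (A1–2) and $P\ne\delta_1$. If $t_0\le1$, which holds whenever $\tau\le1$, then $v^*=t_0/\tau<1$ for every $\gamma>1$. If $t_0>1$, then $v^*=\Theta(\gamma)$ as $\gamma\to\infty$. Hence no $\tau$ gives the correct variance for all $\gamma>1$. For each fixed $\tau$, a suitable $P$ makes $v^*$ arbitrarily small.*

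### 5.3 Two Ways to Prevent Splitting

For the unit Gaussian, splitting of the optimal particles requires both $n=O(d)$ and a kernel with a single Gaussian scale.

**Proposition 10.** *Let $p=\mathcal N(0,I_d)$ and $d\to\infty$. The empirical law of $\|x_i\|^2/d$ converges weakly to $\delta_1$ in each of the following cases.*

1. *The kernel is Gaussian, (A2) holds, $n/d\to\infty$, and $\mathrm{MMD}^2\le1/n$.*
2. *The kernel is $\int\exp(-s\|x-y\|^2/2d)\,\mu(ds)$ for a fixed probability measure $\mu$ on $(0,\infty)$ that is not a point mass, and $\mathrm{MMD}\to0$.*

Independent samples have $\mathbb E\,\mathrm{MMD}^2\le1/n$, so minimizers meet these discrepancy conditions as $n\to\infty$. Case 2 includes the inverse multiquadric kernel with bandwidth $\sqrt d$. The proposition controls all but a vanishing fraction of the particles, and does not assert convergence of the variance.

## 6 Related Works

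**Particle methods and the MMD.** Zhuo et al. (2018) reported the variance collapse of SVGD. The closest work to ours is Ba et al. (2022), from which we take the proportional limit, the variance statistic and the question. The MMD gradient flow is due to Arbel et al. (2019). Xu et al. (2022) bound the discrepancy of optimal particles, and Chen et al. (2025) prove fast integration rates for stationary points whose MMD tends to zero. These rates concern $n\to\infty$ in a fixed dimension. Weighted particles are studied by Belhadji et al. (2025) and Logarajah et al. (2026), and energy kernels by Rosenzweig et al. (2026). We know of no earlier description of the minimizers in the proportional limit, or of the two thresholds found here.

**Kernels in high dimensions.** El Karoui (2010) showed that smooth kernel matrices of independent high-dimensional samples are close to linear ones plus a diagonal correction. Ramdas et al. (2015) documented the loss of power of kernel tests with dimension. Gorham and Mackey (2017) showed that dispersed points can drive a Gaussian-kernel Stein discrepancy to zero. Our configurations are exact minimizers of the ordinary MMD.

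**Techniques.** Proposition 2 uses the principle that a rank-deficient second-order critical point solves the associated convex problem in the Gram matrix (Burer and Monteiro, 2003; Journée et al., 2010). Tangent-line bounds are a standard way to prove that simplices minimize energy (Cohn and Kumar, 2007). Equation (2) is an instance of Maxwell's equal-area construction.

## 7 Conclusion

With the Gaussian kernel and $d/n\to\gamma>1$, an exact driving force does not guarantee the correct variance. For the unit Gaussian, optimal particles are accurate at every $\gamma$ exactly when the bandwidth is at least the median heuristic of the target. Below that value their variance is of order $\gamma$ for large $\gamma$, whereas the variance computed for SVGD is of order $1/\gamma$. We have not determined which stable configuration a given initialization selects, nor treated anisotropic targets.

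## A Proofs for Section 3

### A.1 Derivatives of the Energy

Put $\varepsilon_s=s/(\sigma^2+s)$. A Gaussian integral gives
$$m(t)=\int(1-\varepsilon_s)^{d/2}e^{-(1-\varepsilon_s)t/2}P(ds).$$
Define
$$H(t)=-2ne^{t/2}m'(t)=n\int(1-\varepsilon_s)^{d/2+1}e^{\varepsilon_st/2}P(ds),\qquad H_0=H(0).$$
The function $H$ is positive, increasing and convex. Under (A1–2), $n\varepsilon_s\to\tau s/\gamma$ and $(1-\varepsilon_s)^{d/2}\to e^{-\tau s/2}$ uniformly on the support of $P$. Hence, locally uniformly in $t$,
$$m(0)\to a,\qquad H_0/n\to a,\qquad H'(t)\to b/2,\qquad n\big(e^{t/2}m(t)-m(0)\big)\to bt/2.\tag{3}$$

Write $K_{ij}=k(x_i,x_j)$, $h_i=w_iH(t_i)$ and $G=(g_{ij})$. Let $U$ have rows $u_i^\top$. Define a symmetric matrix $M$ by
$$M_{ij}=K_{ij}\quad(i\ne j),\qquad M_{ii}=h_i-\sum_{j\ne i}K_{ij}.$$
Its row sums are the $h_i$. Differentiating $E=\sum_{i,j}K_{ij}-2n\sum_im(t_i)$ gives
$$\tfrac12\nabla_{u_i}E=\sum_jK_{ij}(u_j-u_i)+h_iu_i=\sum_jM_{ij}u_j.\tag{4}$$
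Half the second derivative of $E$ in the direction $(\phi_1,\dots,\phi_n)$ is $T_1+T_2-T_3$, where
$$\begin{aligned}T_1&=\sum_{i,j}M_{ij}\,\phi_i^\top\phi_j,\\ T_2&=\sum_{i<j}K_{ij}\big((u_i-u_j)^\top(\phi_i-\phi_j)\big)^2,\\ T_3&=\sum_i\big(h_i-2w_iH'(t_i)\big)(u_i^\top\phi_i)^2.\end{aligned}\tag{5}$$

### A.2 Proof of Proposition 2

Let $\rho_i=w_i\sqrt{t_i}$, so that $\rho_i^2\le1/e$. If $\rho=0$, then $R=0$. Otherwise put
$$C=I-\frac{\rho\rho^\top}{\|\rho\|^2}+\frac{\mathrm{diag}(\rho_i^2)}{\|\rho\|^2}.$$
This matrix is positive semidefinite with unit diagonal. Its off-diagonal entries are nonpositive, and their squares sum to at most $1$.

Since $n<d$, some configuration has $g_{ij}=\sqrt{t_it_j}\,C_{ij}$. For it,
$$\|S\|^2=\rho^\top C\rho=\frac{\sum_i\rho_i^4}{\|\rho\|^2}\le\frac1e.$$
We also have $e^g-1-g\le g^2/2$ for $g\le0$, and $w_it_i\le2/e$. Thus $R\le1/e+2/e^2<1$.

Now let $U$ be stable. By (4), $MU=0$. Choose a unit vector $e$ orthogonal to all particles and take $\phi_i=\xi_ie$ in (5). Then $T_2=T_3=0$, so $M\succeq0$. For any $U'$ with the same norms,
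$$E(U')-E(U)=\sum_{i\ne j}K_{ij}\big(e^{g'_{ij}-g_{ij}}-1\big)\ge\mathrm{tr}\,M(G'-G)=\mathrm{tr}\,MG'\ge0.\qquad\square$$

## B Proofs for Section 4

Constants in this section may depend on $\gamma$, $\tau$ and $P$.

### B.1 Proof of Theorem 4, Part 1

**Step 1: the norms are bounded.** Taking the inner product of (4) with $u_i$ gives
$$t_iH(t_i)=\sum_{j\ne i}w_je^{g_{ij}}(t_i-g_{ij}).\tag{6}$$
By Proposition 2, rotating $u_i$ to a direction orthogonal to all other particles cannot lower $E$. Therefore
$$Z_i:=\sum_{j\ne i}w_j(1-e^{g_{ij}})\ge0.$$
Using $ge^g\ge e^g-1$ in (6), we get $t_iH(t_i)\le t_iW-(t_i-1)Z_i$. Consequently,
$$t_i\ge1\quad\Longrightarrow\quad H_0+H'(0)t_i\le H(t_i)\le W.\tag{7}$$

Next, $M_{ii}\ge0$, $e^g\ge1+g$ and $\|S\|\le1$ give
$$H(t_i)\ge\sum_{j\ne i}w_j(1+g_{ij})\ge W-w_i(1+t_i)-\sqrt{t_i}.$$
Apply this to a particle of smallest norm. If $W\ge H_0$, that particle has $w_i\ge H_0/n$, so $t_i=O(1)$ and (3) yields $W\le H_0+O(1)$. The same bound is trivial if $W<H_0$. Since $H'(0)\to b/2>0$, (7) gives $\max_it_i=O(1)$.

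**Step 2: most particles are nearly orthogonal to the rest.** The $w_i$ are now bounded below and the $g_{ij}$ are bounded. So $R\le1$ implies $\sum_{i\ne j}g_{ij}^2=O(1)$, and hence $\|G\|_{\rm op}=O(1)$. In particular,
$$\|\bar u\|^2\le\|G\|_{\rm op}/n\to0,\qquad\sum_i(u_i^\top S)^2\le\|G\|_{\rm op}\|S\|^2=O(1).$$
The first bound gives $v=\tau^{-1}\int t\,d\nu_n+o(1)$. Together with Step 1, this proves the claim about the variance.

Put $\Delta_i=|u_i^\top S|+\sum_{j\ne i}g_{ij}^2$. Then $\max_i\Delta_i=O(1)$ and $\sum_i\Delta_i=O(\sqrt n)$. Call $i$ *regular* if $\Delta_i\le n^{-1/4}$. All but $O(n^{3/4})$ indices are regular.

**Step 3: the first-order condition.** In (6), expand $e^g(t-g)=t+(t-1)g+O(g^2)$ and use $\sum_{j\ne i}w_jg_{ij}=u_i^\top S-w_it_i$. This gives
$$t_i\big(W-w_it_i-H(t_i)\big)=O(\Delta_i).$$
With $c_n=2(W-H_0)$, it follows from (3) that, uniformly in $i$,
$$t_i\big(c_n-q(t_i)\big)=O(\Delta_i)+o(1).\tag{8}$$
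Since $W/n\le a+o(1)$, the largest $t_i$ is at least $t_0-o(1)$. Applying (8) to it shows that $c_n=O(1)$. Thus $W/n\to a$.

Pass to a subsequence with $\nu_n\to\nu$ and $c_n\to c$. Then $\int e^{-t/2}d\nu=a$. Fix $t$ in the support of $\nu$ and write $w=e^{-t/2}$. Every neighborhood of $t$ contains a positive fraction of the $t_i$. We can therefore relabel so that indices $1$ and $2$ are regular and $t_1,t_2\to t$.

By (8), $t(c-q(t))=0$. Because $a<1$, the support contains a positive point, and so $c>0$. Moreover $M_{12}\to w^2$, and for $i=1,2$,
$$M_{ii}=w_i\big(H(t_i)-W+w_i+w_it_i+O(\Delta_i)\big)\to w^2+\tfrac w2\big(q(t)-c\big).$$
The inequality $M_{11}+M_{22}-2M_{12}\ge0$ forces $q(t)\ge c$. Hence $t>0$, $q(t)=c$, and $M_{11},M_{22}\to w^2$.

**Step 4: the second-order condition.** We move particle $1$ outward, move particle $2$ inward, and translate the whole configuration slightly. Let $\xi=(1,-1,0,\dots,0)$ and
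$$\phi_i=\xi_iu_i+\omega,\qquad\omega=-\frac{(1-t)w}{W}(u_1-u_2).$$
We have $g_{12}\to0$ and $\sum_jh_j/W^2\to1$. For $i=1,2$ we have $h_i/W\to w$, and thus
$$h_i\xi_i\,u_i^\top\omega\to-(1-t)w^2t.$$

Since the row sums of $M$ are the $h_i$,
$$T_1\to2w^2t-4(1-t)w^2t+2(1-t)^2w^2t=2w^2t^3.$$

For $i=1,2$, regularity gives $\sum_{j\ne i}K_{ij}g_{ij}\to-w^2t$ and $\sum_{j\ne i}K_{ij}g_{ij}^2\to0$. Combined with (6), this yields
$$\sum_{j\ne i}K_{ij}(t_i-g_{ij})^2=h_it_i^2+w^2t^2+o(1).$$
The translation $\omega$ does not enter $T_2$. The pair $\{1,2\}$ contributes the additional cross term $-2K_{12}(t_1-g_{12})(t_2-g_{12})\to-2w^2t^2$. Therefore
$$T_2=h_1t_1^2+h_2t_2^2+o(1).$$

The part of $T_3$ that is quadratic in $\omega$ is $O(n\|G\|_{\rm op}\|\omega\|^2)=O(1/n)$. Hence
$$T_3=h_1t_1^2+h_2t_2^2-2bwt^2-4(1-t)w^2t^2+o(1).$$

The terms of order $n$ cancel, and
$$0\le T_1+T_2-T_3\to2wt^2\big(b+(2-t)w\big)=2wt^2q'(t).$$
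So $\nu$ is admissible. $\square$

### B.2 Proof of Theorem 4, Part 2

We first solve the fixed-norm problem exactly.

**Lemma 11.** *Fix $0<\alpha<\beta$. For large $n<d$ and any $(t_i)\in[\alpha,\beta]^n$, there are numbers $\ell_i=t_i+O(1/n)$, with a uniform error, such that*
$$t_i=\ell_i-2\pi_i\ell_i+\zeta,\tag{9}$$
*where $y_i=e^{-\ell_i/2}$, $Y=\sum_iy_i$, $\pi_i=y_i/Y$ and $\zeta=\sum_j\pi_j^2\ell_j$. Every minimizer of $E$ with these norms satisfies*
$$\|u_i-u_j\|^2=\ell_i+\ell_j\quad(i\ne j),\qquad\tfrac12\nabla_{u_i}E=(h_i-y_iY)u_i.$$

*Proof.* On the cube $\max_i|\ell_i-t_i|\le\alpha/2$, both $\pi_i$ and $\zeta$ are $O(1/n)$. So the map $\ell\mapsto(t_i+2\pi_i\ell_i-\zeta)_i$ sends the cube into itself, and Brouwer's theorem gives (9).

For orthonormal vectors $e_1,\dots,e_n$, set
$$u_i=\sqrt{\ell_i}\,e_i-\sum_j\pi_j\sqrt{\ell_j}\,e_j.$$
This configuration has the required norms and distances. It also satisfies $K_{ij}=y_iy_j$ for $i\ne j$ and $\sum_iy_iu_i=0$. The gradient formula then follows from (4).

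For any $U'$ with the same norms,
$$E(U')-E(U)=\sum_{i\ne j}y_iy_j\big(e^{g'_{ij}-g_{ij}}-1\big)\ge y^\top(G'-G)y=y^\top G'y\ge0.$$
Equality forces $G'=G$, so the minimizer is unique up to an orthogonal map. $\square$

Let $\nu$ be strictly admissible, and let $c$ be the value of $q$ on its support. Assign to each particle an atom $t_i^*$ of $\nu$, in proportions converging to the weights of $\nu$. Choose $\delta>0$ so that the closed $\delta$-neighborhoods of the atoms lie in $(0,\infty)$ and $q'>0$ on them. Minimize $E$ over the compact set
$$\{U:\ |t_i-t_i^*|\le\delta\text{ for all }i\}.$$

Lemma 11 applies to the minimizer. By (9), the outward derivative of $E$ at particle $i$ has the sign of
$$F_i:=\log\frac{h_i}{y_iY}=\log\frac{H(t_i)}Y+\pi_i\ell_i-\frac\zeta2.\tag{10}$$
So $F_i\ge0$ unless $t_i=t_i^*+\delta$, and $F_i\le0$ unless $t_i=t_i^*-\delta$.

We first show that $Y/n\to a$. Note that $F_i=\log(H_0/Y)+O(1/n)$. If $Y/n$ had a limit point above $a$, then along that subsequence every $F_i$ would be negative. Every particle would be at its upper endpoint, giving $Y/n\to ae^{-\delta/2}<a$, a contradiction. A limit point below $a$ is excluded symmetrically.

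It now follows from (3) and (10) that, uniformly in $i$,
$$2H_0F_i=q(t_i)-c_n'+o(1),\qquad c_n'=2H_0\log(Y/H_0)+H_0\zeta.$$
Suppose that $c_n'\ge c+2\kappa$ along a subsequence, for some $\kappa>0$. Then each particle is at its upper endpoint or has $q(t_i)\ge c+\kappa$. In both cases $t_i\ge t_i^*+\kappa'$ for a fixed $\kappa'>0$, which contradicts $Y/n\to a$. The opposite deviation is excluded in the same way, so $c_n'\to c$.

If $t_i>t_i^*$, then $F_i\le0$ and so $q(t_i)\le c+o(1)$. If $t_i<t_i^*$, then $q(t_i)\ge c-o(1)$. Hence
$$\max_i|t_i-t_i^*|\to0.\tag{11}$$
For large $n$ no constraint is active, and the configuration is a local minimizer of $E$. The argument is unchanged if the centers $t_i^*$ are perturbed uniformly by $o(1)$. $\square$

### B.3 Proof of Theorem 5

**Existence.** Fix $n<d$ and take a minimizing sequence. After passing to a subsequence, $j$ particles escape to infinity and the others converge. Let $E_0$ be the sum of the terms of $\sum_{i,l}K_{il}-2n\sum_im(t_i)$ that involve only the converging particles, evaluated at their limits. Then $\inf E\ge E_0+j$.

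Suppose $j>0$. Put the $j$ particles at squared norm $t$, in directions orthogonal to each other and to all the limits. The energy is
$$E_0+j+O(e^{-t/2})-2nj\,m(t).$$
Since $e^{t/2}m(t)\to\infty$, this is less than $E_0+j$ for large $t$, a contradiction. So a minimizer exists.

**The limiting problem.** Let $\psi(t)=1-(1+t)e^{-t}-bte^{-t/2}$. For configurations with $\max_it_i=O(1)$ and $R\le1$, equations (1) and (3) give
$$E+n^2m(0)^2=\big(W-nm(0)\big)^2+n\int\psi\,d\nu_n+o(n).\tag{12}$$
By Proposition 2 and Theorem 4, this applies to global minimizers.

Let $\tilde\nu$ be any finitely supported law on $(0,\infty)$ with $\int e^{-t/2}d\tilde\nu=a$. Give the particles its atoms as squared norms, in asymptotically correct proportions. Shift all the $t_i$ by a common $o(1)$ so that $W=nm(0)$, and choose directions with $R\le1$. Comparing energies in (12) shows that every limit point $\nu$ of the optimal radial laws satisfies
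$$\int e^{-t/2}d\nu=a,\qquad\int\psi\,d\nu\le\int\psi\,d\tilde\nu.$$
It remains to show that $\nu^*$ is the unique minimizer of $\int\psi\,d\nu$ under this constraint.

**Solving it.** For $c>0$, define $L_c(t)=\psi(t)+(c-2b)e^{-t/2}$. Under the constraint, $\int L_c\,d\nu$ and $\int\psi\,d\nu$ differ by a constant. Direct computation gives
$$L_c'(t)=\tfrac12e^{-t/2}\big(q(t)-c\big),$$
and
$$q(t)=c\quad\Longrightarrow\quad L_c(t)=1+b^2-bc+(e^{-t/2}+b)^2(t-1).\tag{13}$$

If $b\ge2e^{-2}$, then $t_0$ is the unique minimizer of $L_{q(t_0)}$, and we are done.

Otherwise, for $c\in[q(r_+),q(r_-)]$, let $z_-(c)\le r_-$ and $z_+(c)\ge r_+$ be the outer roots of $q=c$. The difference
$$D(c)=L_c(z_+)-L_c(z_-)=\tfrac12\int_{z_-}^{z_+}e^{-t/2}\big(q(t)-c\big)\,dt$$
is continuous and has negative derivative inside this interval. It is positive at $c=q(r_+)$ and negative at $c=q(r_-)$. So it has a unique zero $c^*$. By (13), $t_\pm=z_\pm(c^*)$ is the unique solution of (2). There are three cases.

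- If $t_0<t_-$, then $c=q(t_0)<c^*$, and $t_0$ is the smallest root of $q=c$. Any other local minimum of $L_c$ is higher by $D(c)>0$. So $t_0$ is the unique minimizer.
- If $t_0>t_+$, the symmetric argument applies.
- If $t_-\le t_0\le t_+$, the minimizers of $L_{c^*}$ are exactly $t_-$ and $t_+$. The constraint determines their weights.

This proves $\nu_n\to\nu^*$, and Theorem 4 gives the variance.

**Location of $t_-$.** Since $t_+>4$, the second equation in (2) forces $t_->1$. As $b\to0$, we have $t_+\ge r_+\to\infty$ and $bt_+\le q(r_-)\le4/e+4b$. The right side of that equation is at most $2t_+e^{-t_+}+2b^2t_+$, which tends to $0$. Since $t_-<4$, it follows that $t_-\to1$. $\square$

## C Proofs for Section 5

### C.1 Proof of Corollaries 6 and 9

Fix $\tau$ and $P$, and let $\gamma\to\infty$. Then $b$ is a constant multiple of $1/\gamma$, and
$$r_-\to2,\qquad r_+\sim2\log\gamma,\qquad q(r_+)\to0.$$
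Consider two-atom admissible laws whose inner atom $z_-$ tends to some $z\in(0,\min\{t_0,2\})$. The equation $q(z_+)=q(z_-)$ gives $bz_+\to2ze^{-z/2}$. The outer weight is
$$\frac{e^{-z_-/2}-a}{e^{-z_-/2}-e^{-z_+/2}}\to1-e^{-(t_0-z)/2}.\tag{14}$$
Therefore
$$\frac1\tau\int t\,d\nu\sim\frac{2ze^{-z/2}\big(1-e^{-(t_0-z)/2}\big)}{\tau b}.\tag{15}$$

If $t_0\le1$, Theorem 5 gives $\nu^*=\delta_{t_0}$ for every $\gamma>1$. If $t_0>1$, then $t_-<t_0<t_+$ for large $\gamma$, and (15) applies with $z=1$. Substituting $t_0=\tau$ and $b=\tau e^{-\tau/2}/\gamma$ proves parts 1 and 2 of Corollary 6.

For part 3, fix $z\in(0,\min\{\tau,2\})$. For large $\gamma$, the points $z$ and $z_+(q(z))$ support a strictly admissible law. Theorem 4 and (15) give the lower bound. Every two-atom admissible law has $bz_+\le4/e+4b$, which gives the upper bound.

For Corollary 9, strict Jensen gives $t_0<\tau$ when $P\ne\delta_1$, and the two cases above apply. Finally, let $P$ put mass $1-\kappa$ at $\kappa$ and the remaining mass at the point that makes its mean $1$. Then $a\ge(1-\kappa)e^{-\tau\kappa/2}$, so $t_0\to0$ as $\kappa\to0$. $\square$

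### C.2 Proof of Corollary 7

For the unit Gaussian,
$$q'(\tau)=\tau e^{-\tau/2}\Big(\frac2\tau+\frac1\gamma-1\Big).$$
If this is positive, $\delta_\tau$ is strictly admissible and Theorem 4 applies. Suppose it is negative, so that $r_-<\tau<r_+$.

**Part 1.** The admissible laws are exactly those with atoms $z_\pm(c)$ for $c\in[q(r_+),q(r_-)]$, and both weights are positive. Their variances are continuous in $c$ and exceed $1$ by strict Jensen. So $v_{\min}$ exists and exceeds $1$, and Theorem 4 gives the lower bound. Interior values of $c$ give strictly admissible laws, so the bound cannot be raised.

**Part 2.** Fix a small $\kappa>0$. The left side of (14) is at least $1-e^{-(\tau-z_-)/2}$. If $z_-\le\kappa$, the variance is therefore at least $(1-e^{-(\tau-\kappa)/2})\,r_+/\tau$.

If $z_->\kappa$, then $bz_+\ge2\kappa e^{-\kappa/2}-o(1)$. The outer weight is bounded below because $z_-\le r_-\to2<\tau$. So the variance is $\Omega(\gamma)$.

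Letting $\gamma\to\infty$ and then $\kappa\to0$ gives the asymptotic lower bound. The choice $c=q(r_+)$ attains it, since then $z_+=r_+$ and $z_-\to0$.

**Part 3.** For fixed $n$, the function $E$ is real analytic, with bounded gradient and bounded Hessian. Let $L$ bound the Hessian norm. We use two published results on gradient descent with constant step less than $1/L$.

- For a real analytic function, the iterates either converge or tend to infinity in norm (Absil et al., 2005, Theorem 3.2). The strong descent conditions of that theorem follow from the usual descent lemma.
- For a $C^2$ function, the initial points whose iterates converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019).

So for almost every initialization, the iterates converge to a stable configuration or tend to infinity. By part 1, all stable configurations have $v\ge v_{\min}-\kappa$ once $n$ is large. It remains to show that $v$ is unbounded in the second case.

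Suppose instead that $\|u_i-\bar u\|\le B$ at all steps. By (4), the mean is updated by $\bar u\leftarrow\bar u-\eta'\sum_ih_iu_i$ for a constant $\eta'>0$. If $\|\bar u\|\ge2B$, then $u_i^\top\bar u\ge\|\bar u\|^2/2$ and $\|u_i\|\le2\|\bar u\|$. The new squared norm of the mean is then at most
$$(1-\beta+4\beta^2)\|\bar u\|^2,\qquad\beta=\eta'\sum_ih_i.$$
Since $\beta\to0$ as $\|\bar u\|\to\infty$, the norm of the mean cannot increase outside a large ball. The steps are bounded, so the whole trajectory is bounded, a contradiction. $\square$

### C.3 Proof of Proposition 8

We put three quarters of the particles on the inner sphere, and tune the bandwidth until it equals its own median value.

**A family of limiting laws.** Let $J=[3/2,8/5]$. This interval contains $\tau_*=1+2\log(4/3)\approx1.575$ in its interior. For large $\gamma$ and $\tau\in J$, the function
$$z\mapsto\tfrac34e^{-z/2}+\tfrac14e^{-z_+(q(z))/2},\qquad z\in[1/2,3/2],$$
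is strictly decreasing in $z$ and continuous in $(z,\tau)$. It converges uniformly to $\frac34e^{-z/2}$ as $\gamma\to\infty$. So it equals $e^{-\tau/2}$ at a unique point $z(\tau)$, which is continuous in $\tau$ and satisfies
$$z(\tau)=\tau-2\log(4/3)+o_\gamma(1)\quad\text{uniformly on }J.\tag{16}$$
This gives strictly admissible laws with inner weight $3/4$, and $z(3/2)<1<z(8/5)$. Fix such a $\gamma$.

**Finite configurations.** For each $\tau\in J$, set $\sigma^2=d/\tau$ and take a constrained minimizer from Appendix B.2 with $\lceil3n/4\rceil$ inner particles. By compactness, one $\delta$ works for all $\tau\in J$. The proof of (11) applies along every convergent sequence $\tau_n$, so (11) holds uniformly on $J$. For large $n$, all these configurations are thus local minimizers, and every $F_i$ vanishes.

For the unit Gaussian, $H(t)=H_0e^{\varepsilon t/2}$ with $\varepsilon=1/(1+\sigma^2)$. By (9) and (10), $F_i=F(\ell_i)$, where
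$$F(\ell)=\log\frac{H_0}Y+\frac{\varepsilon\ell}2+(1-\varepsilon)\Big(\frac{\ell e^{-\ell/2}}Y-\frac\zeta2\Big).$$
With $Y$ and $\zeta$ held fixed, $2H_0F'\to q'$, which is positive near both atoms. Hence $\ell_i$ takes a single value $\ell_-$ in the inner group and a single value $\ell_+$ in the outer group.

**Continuity in $\tau$.** Now regard $Y$ and $\zeta$ as functions of $(\ell_-,\ell_+)$. This pair is a zero of
$$\Phi_n=\big(2H_0(F(\ell_-)-F(\ell_+)),\ F(\ell_-)\big).$$
Write $y_\pm=e^{-\ell_\pm/2}$ and $\bar y=\frac34y_-+\frac14y_+$. Uniformly in $\tau$, the map $\Phi_n$ converges locally in $C^1$ to
$$\Big(b(\ell_--\ell_+)+\frac{2a}{\bar y}(\ell_-y_--\ell_+y_+),\ \log\frac a{\bar y}\Big).$$
At the pair of atoms $(z,z_+)$ we have $\bar y=a$. After subtracting a multiple of the second row from the first, the Jacobian there is
$$\begin{pmatrix}q'(z)&-q'(z_+)\\ 3y_-/(8a)&y_+/(8a)\end{pmatrix}.$$
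Its determinant is positive. So for large $n$, $\Phi_n$ is injective on a ball of fixed radius around the pair of atoms, for every $\tau\in J$. Thus $(\ell_-,\ell_+)$ is the only zero in that ball, and it lies within $o(1)$ of the center. Since $\Phi_n$ is continuous in $\tau$, this zero is continuous in $\tau$ as well.

**Matching the median.** For large $n$ we have $\ell_-(3/2)<1<\ell_-(8/5)$. So $\ell_-(\tau_n)=1$ for some $\tau_n\in J$. By Lemma 11, every inner pair then has $\|x_i-x_j\|^2=2\sigma^2$. The fraction of inner pairs tends to $9/16>1/2$, so the median heuristic returns exactly $\sigma$. The configuration is therefore a fixed point.

Every limit point $\tau$ of $\tau_n$ has $z(\tau)=1$, so $\tau=\tau_*+o_\gamma(1)$ by (16). The calculation leading to (15) is uniform on $J$, and shows that every limit point of $v$ equals
$$\Big(\frac{2}{3\tau_*^2}+o_\gamma(1)\Big)\gamma.$$
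Since $2/(3\tau_*^2)>0.26$, the claim follows. $\square$

### C.4 Proof of Proposition 10

**Case 1.** The functions $e^{-\|u\|^2/2}u^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, are an orthonormal basis of the reproducing kernel Hilbert space. So, with $t=\|u\|^2$, the function $e^{-t/2}$ has norm $1$ and $te^{-t/2}$ has norm $\sqrt{2d}$. Their particle averages differ from their target expectations by at most $\sqrt{2d/n}\to0$. Under the target, $t\to\tau$ in probability.

It follows that any limit law of the $w_i$ on $[0,1]$ satisfies
$$\mathbb E w=a,\qquad\mathbb E[-w\log w]=-a\log a,\qquad\text{where }a=e^{-\tau/2}.$$
Strict concavity of $-w\log w$ forces $w=a$ almost surely.

**Case 2.** The squared MMD is linear in the kernel. Put $\varrho_i=\|x_i\|^2/d$. Testing each Gaussian component against its kernel function centered at the origin gives
$$\mathrm{MMD}^2\ge\int\Big(\frac1n\sum_ie^{-s\varrho_i/2}-(1+s/d)^{-d/2}\Big)^2\mu(ds).$$
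By dominated convergence, any limit law of the $\varrho_i$ on $[0,\infty]$ satisfies $\mathbb Ee^{-s\varrho/2}=e^{-s/2}$ for $\mu$-almost every $s$. In particular this holds for two values $s_1<s_2$. Then Jensen's inequality for $x\mapsto x^{s_2/s_1}$ holds with equality, which forces $\varrho=1$ almost surely. $\square$
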